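# High-Accuracy Fair Allocation over Parallel Gaussian Channels: Almost-Linear Time in the Single-Antenna Downlink, LP-Hardness in the Uplink and with Two Antennas

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the time needed to compute a fair allocation to $L$ bits of accuracy on a parallel Gaussian channel with $N$ users and $m$ nonzero gains. For the single-antenna broadcast channel with a total power budget, the problem is shown to be a convex network flow. It is solved deterministically in time $m^{1+o(1)}L^{O(1)}$ for $\alpha$-fairness with fixed rational $\alpha>0$, for max-min fairness, and for Lipschitz concave utilities of nested user groups. Minimum-power integer bit loading is solved exactly in the same time. A method that sees the channel only through weighted sum rate maximization needs $\Omega(N)$ calls in the worst case. The situation changes if the link is reversed, with one power budget per user, or if the transmitter has a second antenna. In both cases, for every fixed rational $\alpha>0$, general linear programming (LP) reduces in near-linear time to high-accuracy $\alpha$-fair allocation. The uplink sum capacity, which is the case $\alpha=0$, is still computable in almost-linear time.**

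***Index Terms*—Bit loading, broadcast channel, computational complexity, minimum-cost flow, multiple-access channel, proportional fairness.**

## I. Introduction

A base station that serves $N$ users on $K$ tones must divide rate and power among them. For the parallel Gaussian broadcast channel (BC), a greedy algorithm maximizes any weighted sum of the rates [1]. Fairness objectives are nonlinear, and they are usually handled by searching for the right weights. Ng, Shum, Sung, and Lok [2] organize this search into two layers, with weighted sum rate maximization below and a Gauss–Seidel update of the weights above. Their method applies equally to the BC and to the fading multiple-access channel of [3]. They prove convergence and measure the speed by simulation. Two questions remain: how fast can a fair allocation be computed, and are these channels really alike in this respect?

Other approaches include subgradient updates [4], iterative methods for rate constraints [5], geometric programming [6], and the ellipsoid method [7]. On a single tone, proportional fairness reduces to a one-dimensional search [8]. For general $N$ and $K$, the best bound we know of comes from using the cutting-plane method of [9] as the upper layer. It is $N^2K+N^3$ up to logarithmic factors, while the input consists of $NK$ gains.

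Our first result brings the time for the single-antenna BC down to $(NK)^{1+o(1)}$, with polylogarithmic dependence on the accuracy. The exponent is optimal, since the gains must be read. The same method solves multiuser integer bit loading exactly. By contrast, power minimization is NP-hard if each tone may serve only one user [10].

Our second result shows that two closely related channels are as hard as general LP. One is the uplink with individual power budgets, although pooling the budgets turns its capacity region into that of the BC [11]. The other is the BC with two transmit antennas. An almost-linear high-accuracy algorithm for proportional fairness on either channel would give one for all bounded linear programs. We know of no such algorithm even for linear equations. In the uplink the difficulty comes from fairness: the sum capacity, commonly computed by iterative water-filling [12], takes almost-linear time.

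Several ingredients are borrowed. The formula for the power needed to support given rates is standard; see [5], [6]. We read it as the cost of a flow, in the spirit of Horn's reduction of scheduling to assignment [13]. The flow solver is that of [14], [15]. Convex costs with suitable barrier functions are already treated in [14]. We need only function values, and use a refinement step related to [16], [17]. The sum capacity result adapts Shmyrev's program for Fisher markets [18]. Our notion of hardness follows [19], and the universality of three-way transportation problems, from which our reductions start, is due to [20], [21]. The running times are asymptotic, and we do not claim that the solver of [15] is practical.

Section II gives the models and an example that limits every layered method. Section III contains the algorithms, and Section IV the hardness theorem.

## II. Problem Formulation and a Motivating Example

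Let $p_{n,j}\ge0$ and $r_{n,j}\ge0$ be the power and rate of user $n$ on tone $j$, and let $R_n=\sum_jr_{n,j}$. The noise variance is one. A user with zero gain on a tone has zero rate there. There are $m$ nonzero gains, with at least one for each user and each tone. We consider three channels.

1) *Downlink.* For a power gain $g_{n,j}>0$, call $z_{n,j}=1/g_{n,j}$ the *noise level*. On a given tone, number the users with nonzero gain so that $z_1\le\dots\le z_d$. The capacity region $\mathcal C$ is described [1] by a total power budget $P$ and, on each tone,
$$r_k\le\log_2\Big(1+\frac{p_k}{z_k+\sum_{i<k}p_i}\Big).\tag{1}$$

2) *Uplink.* User $n$ has its own budget $P_n$. For each tone $j$ and each set $\mathcal S$ of users [3],
$$\sum_{n\in\mathcal S}r_{n,j}\le\log_2\Big(1+\sum_{n\in\mathcal S}g_{n,j}p_{n,j}\Big).\tag{2}$$

3) *Two-antenna downlink.* The gains are vectors $\mathbf h_{n,j}\in\mathbb C^2$, and the total budget is $P$. By [22], [23], the capacity region equals that of the dual uplink with total budget $P$, whose constraints are
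$$\sum_{n\in\mathcal S}r_{n,j}\le\log_2\det\Big(I+\sum_{n\in\mathcal S}p_{n,j}\mathbf h_{n,j}\mathbf h_{n,j}^*\Big).\tag{3}$$

The task is to maximize a utility $U(\mathbf R)$ over the capacity region. We write $U^*$ for the maximum. The *$\alpha$-fair* utility is $\sum_nu_\alpha(R_n)$, where $u_1(t)=\ln t$ and $u_\alpha(t)=t^{1-\alpha}/(1-\alpha)$ otherwise. The case $\alpha=1$ is proportional fairness. The *max-min* utility is $\min_nR_n$.

Precision is measured by an integer $L\ge\log_2(2m)$. Noise levels, budgets, and the real and imaginary parts of gain vectors are multiples of $2^{-L}$ of magnitude at most $2^L$. *Almost-linear time* means $m^{1+o(1)}L^{O(1)}$.

A joint utility is *hierarchical* if
$$U(\mathbf R)=\sum_{A\in\mathcal A}u_A\Big(\sum_{n\in A}R_n\Big),$$
where $\mathcal A$ is a family of user groups, given as a forest, any two of which are nested or disjoint. Separable utilities are the case of singletons. We require each $u_A$ to be concave and $2^L$-Lipschitz on $[0,(2L+1)K]$, with $|u_A(0)|\le2^L$, and to be computable to $O(L)$ bits in time $L^{O(1)}$. It need not be monotone.

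The following example shows that an almost-linear algorithm cannot be obtained by improving the upper layer alone, if each call to the lower layer reads all the gains.

*Proposition 1:* Let $N\ge2$ and $K\ge1$. Suppose that a randomized algorithm sees the downlink only through a routine returning a rate vector of maximum weighted sum, with ties resolved in favor of the lowest-numbered user. If, on every downlink with $m=NK$, it finds with probability at least $1/2$ an achievable vector whose proportional-fair utility is at least $U^*-0.01$, then it makes at least $N/2-1$ calls in the worst case.

*Proof:* Take $K$ identical tones and $P=K$. One uniformly random user is *weak*, with noise level 2. The others have noise level 1. Unless the lowest-numbered user of largest weight is the weak one, the routine gives that user rate $K$ and the others zero. Each call thus tests one user, and $T$ calls followed by a guess identify the weak user with probability at most $(T+1)/N$.

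At the optimum $\mathbf R^*$, the strong users share some power $Q\in(0,1)$ on each tone. Each has rate $K\log_2(1+Q)/(N-1)$, and the weak user has rate $K\log_2(3/(2+Q))$. Stationarity in $Q$ shows that the second rate is $(1+Q)/(2+Q)\le2/3$ times the first.

For achievable $\mathbf R$, put $x_n=R_n/R_n^*$. Optimality gives $\sum_nx_n\le N$, so $U^*-U(\mathbf R)\ge\sum_n(x_n-1-\ln x_n)$. A gap of at most $0.01$ forces $0.85<x_n<1.16$ for all $n$. The smallest entry of $\mathbf R$ then identifies the weak user. ■

## III. Network Flow Framework

### A. The Downlink as a Circulation

On a given tone, let $S_k=r_k+\dots+r_d$ and $z_0=0$.

*Proposition 2:* The least power that supports the rates $\mathbf r=(r_{n,j})$ in the downlink is
$$W(\mathbf r)=\sum_{\text{tones}}\ \sum_{k=1}^d(z_k-z_{k-1})\big(2^{S_k}-1\big).\tag{4}$$
There is a directed graph with $O(m)$ arcs whose nonnegative circulations correspond bijectively to the arrays $\mathbf r$. For hierarchical $U$ and $\lambda\ge0$, the graph can be chosen so that $\lambda W-U$ is a sum of convex functions of single arc flows.

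*Proof:* With $Q_k=p_1+\dots+p_k$, inequality (1) reads
$$Q_k\ge2^{r_k}Q_{k-1}+z_k(2^{r_k}-1).\tag{5}$$
Thus $Q_d$ is least when equality holds throughout. In that case $Q_d=\sum_kz_k(2^{S_k}-2^{S_{k+1}})$, where $S_{d+1}=0$. Summation by parts gives (4).

Take a root $o$, a node for each user, and a node for each group. For each tone $j$, add a path $o\to(j,1)\to\dots\to(j,d)$, and an arc from $(j,k)$ to the $k$th user of that tone. Join each user to the smallest group containing it, and each group to the smallest group strictly containing it. If there is no such group, join it to $o$.

Let the arc from $(j,k)$ to its user carry $r_k$. Conservation determines all other flows. The arc entering $(j,k)$ carries $S_k$, and we give it the cost $x\mapsto\lambda(z_k-z_{k-1})(2^x-1)$. The arc leaving group $A$ carries $\sum_{n\in A}R_n$, and we give it the cost $-u_A$. The other arcs cost nothing. ■

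In particular, $W$ is convex and nondecreasing. The powers are recovered from $\mathbf r$ by (5), so it suffices to output $\mathbf r$. If $W(\mathbf r)\le P$, then $S_1\le2L+1$ on every tone. We therefore give capacity $2L+1$ to the arcs that meet a node $(j,k)$, and capacity $(2L+1)K$ to the others. Within these capacities, $W$ and $|U|$ are at most $2^{O(L)}$.

### B. Optimization in Almost-Linear Time

We now state the main algorithmic result.

*Theorem 3:* For the single-antenna downlink, each of the following can be done deterministically in almost-linear time.

1) Given a hierarchical utility, find $\mathbf r$ with $W(\mathbf r)\le P$ and utility at least $U^*-2^{-L}$.
2) Do the same for the max-min utility, or for the $\alpha$-fair utility with fixed rational $\alpha>0$.
3) Given integer targets $b_n$, find integer rates $r_{n,j}$ with $R_n\ge b_n$ and exactly minimum power, or report that this power exceeds $P$.

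The proof uses a reduction from convex to linear arc costs.

*Lemma 4:* Let $\delta,\eta\ge2^{-O(L)}$ be powers of two. Consider a graph with $O(m)$ arcs whose capacities are multiples of $\delta$. Suppose that the capacities and the convex arc costs are bounded by $2^{O(L)}$, and that the costs are computable to $O(L)$ bits in time $L^{O(1)}$. Among the circulations with values in $\delta\mathbb Z$, one with cost within $\eta$ of the minimum can be found in almost-linear time.

*Proof:* Rescale so that $\delta=1$. Let $c=\sum_ac_a$ be the cost and $f^*$ an optimal integer circulation. We maintain an integer circulation $f$, initially zero.

Let $\hat c_a$ interpolate $c_a$ linearly between the following breakpoints: zero, the capacity, $f_a$, and those points $f_a\pm2^i$, $i\ge0$, that are in range. It is convex, has $O(L)$ pieces, and satisfies $\hat c_a\ge c_a$.

Suppose that $f_a^*\ne f_a$, and let $2^i$ be the largest power of two not exceeding $|f_a^*-f_a|$. Consider the breakpoint at distance $2^i$ from $f_a$ toward $f_a^*$. At this breakpoint and at $f_a$, the function $\hat c_a$ lies on or below the chord of $c_a$ joining $f_a$ and $f_a^*$. The midpoint $(f_a+f_a^*)/2$ lies between these two breakpoints. Summing over the arcs gives
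$$\hat c\Big(\frac{f+f^*}2\Big)\le\frac{c(f)+c(f^*)}2.$$
Hence a minimizer of $\hat c$ at least halves the gap $c(f)-c(f^*)$.

To minimize $\hat c$, represent each piece above $f_a$ by a forward arc and each piece below $f_a$ by a backward arc. The capacity is the length of the piece, and the unit cost is its slope, negated for backward arcs. This is a linear circulation problem with $O(mL)$ arcs and integer capacities. Rounding the slopes to sufficiently many bits, still $O(L)$, changes the cost of every circulation by at most $\eta/8$.

Theorem 9 in the Appendix then gives a new integer circulation whose gap is at most half the old gap plus $\eta/4$. After $O(L)$ rounds the gap is at most $\eta$. ■

*Proof of Theorem 3:* Write $U(\mathbf r)$ for the utility of the rate vector of $\mathbf r$. Let $\eta=2^{-cL}$ for a large constant $c$.

1) Round an optimal $\mathbf r$ down to multiples of $\delta$. This does not increase $W$, and it changes $U$ by at most $2^{O(L)}\delta$. For small enough $\delta$, Proposition 2 and Lemma 4 therefore give, for any $0\le\lambda\le2^{O(L)}$, an array $\mathbf r_\lambda$ with
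$$U(\mathbf r_\lambda)-\lambda W(\mathbf r_\lambda)\ge U^*-\lambda P-\eta.$$
Compute a number $W_\lambda\in[W(\mathbf r_\lambda),W(\mathbf r_\lambda)+\eta]$. Then
$$U(\mathbf r_\lambda)\ge U^*+\lambda(W_\lambda-P)-(\lambda+1)\eta.\tag{6}$$

If $W_0\le P$, output $\mathbf r_0$. Otherwise, comparison with the zero circulation shows that $\lambda W(\mathbf r_\lambda)\le2^{O(L)}$. Hence $W_\Lambda\le P$ for some $\Lambda=2^{O(L)}$ independent of $c$. Bisection on $[0,\Lambda]$ finds, in $O(L)$ steps, multipliers $\lambda<\lambda'\le\lambda+\eta$ with $W_\lambda>P\ge W_{\lambda'}$.

Choose $t\in[0,1]$ with $tW_\lambda+(1-t)W_{\lambda'}=P$, and output $t\mathbf r_\lambda+(1-t)\mathbf r_{\lambda'}$. Its power is at most $P$ by convexity. By concavity and (6), its utility is at least
$$U^*-(\lambda'-\lambda)(1-t)(P-W_{\lambda'})-(\Lambda+1)\eta\ \ge\ U^*-(P+\Lambda+1)\eta.$$

2) For max-min fairness, bisect on $t$ and apply part 1, with accuracy $\eta$, to $\sum_n\min\{R_n,t\}$. Whenever the common rate $t$ is achievable, the output has $\min_nR_n\ge t-\eta$. So $O(L)$ steps suffice.

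For $\alpha$-fairness, let $\mathbf r^0$ give each user a rate $\rho$ on one tone. By (4), $W(\mathbf r^0)\le P$ for some $\rho=2^{-O(L)}$. It follows that $|U^*|\le2^{O(L)}$. Apply part 1, with a constant multiple of $L$, to $\sum_nu_\alpha(R_n+\eta\rho)$. Let $\hat{\mathbf r}$ be an $\eta$-optimal output.

The array $\mathbf r=(\hat{\mathbf r}+\eta\mathbf r^0)/(1+\eta)$ is feasible, and $U((1+\eta)\mathbf r)\ge U^*-\eta$. Dividing all rates by $1+\eta$ subtracts $N\ln(1+\eta)$ from the utility if $\alpha=1$, and multiplies it by $(1+\eta)^{\alpha-1}$ otherwise. Thus $U(\mathbf r)\ge U^*-2^{O(L)}\eta$.

3) Apply Lemma 4 with $\delta=1$, $\lambda=1$, and $U=\Lambda\sum_n\min\{R_n,b_n\}$, where the integer $\Lambda=2^{O(L)}$ exceeds every value of $W$ within the capacities. All costs are multiples of $2^{-L}$, so the output is exactly optimal. By the choice of $\Lambda$, it meets the targets with least power whenever they can be met within the capacities. If it misses a target or has power above $P$, no integer solution has power at most $P$. ■

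Any improvement of the factor $m^{o(1)}$ would carry over to testing bipartite graphs for a perfect matching. To see this, take $N$ users and $N$ tones as the two sides, unit gains on the edges, and $P=N$. A perfect matching gives every user rate 1. Suppose that there is none, and that all rates are at least $1-\epsilon$, where $0\le\epsilon\le1/(4N)$. By Hall's theorem, some tone carries a rate of at least $1+1/(2N)$. A tone carrying rate $s$ needs power
$$2^s-1\ge1+(2\ln2)(s-1)+(s-1)^2/5.$$
Summing over the tones gives $\epsilon\ge1/(40N^3)$.

### C. Smooth Joint Utilities and the Uplink Sum Capacity

Theorem 3 can itself serve as a lower layer. This preserves the separation between utility and channel that motivates [2].

*Corollary 5:* On the downlink region $\mathcal C$, let $U$ be $(H/\kappa)$-strongly concave with an $H$-Lipschitz gradient. Suppose that $H$, $1/H$, $\kappa$, and $\|\nabla U\|$ are at most $2^L$. An allocation with utility at least $U^*-2^{-L}$ can be found with $O(\sqrt\kappa L)$ evaluations of $\nabla U$ to $O(L)$ bits, and time $\sqrt\kappa\,m^{1+o(1)}L^{O(1)}$.

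*Proof:* Start from $\mathbf x=\mathbf v$ and apply the step of Theorem 10 with $t=2/(k+1)$, for $k=1,\dots,T$. Dividing (13) by $t^2$ and summing bounds the final gap by $2H\|\mathbf x-\mathbf x^*\|^2/(T+1)^2$, where $\mathbf x$ is the starting point. By strong concavity, this is at most half the initial gap when $T=\lceil3\sqrt\kappa\,\rceil$. Restart $O(L)$ times.

Each step maximizes a separable, strongly concave quadratic over $\mathcal C$, so Theorem 3 applies. Allow an error $\eta$ in the gradient and in this maximization, and round the rates down by at most $\eta$. The new points then move by at most $2^{O(L)}\sqrt\eta$, and (13) holds with an additive error of the same form. A suitable $\eta=2^{-O(L)}$ makes the total error less than $2^{-L-1}$. ■

*Proposition 6:* For the uplink with individual budgets, powers that achieve the sum capacity within $2^{-L}$ can be found deterministically in almost-linear time.

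*Proof:* Measure rates in nats. For numbers $b_{n,j}\ge0$ on the pairs with nonzero gain, let $B_n=\sum_jb_{n,j}$ and $D_j=\sum_nb_{n,j}$, and require $D_j\le1$. The log-sum inequality gives
$$\ln\Big(1+\sum_ng_{n,j}p_{n,j}\Big)=\max_{\mathbf b}\Big[\sum_nb_{n,j}\ln\frac{g_{n,j}p_{n,j}}{b_{n,j}}-(1-D_j)\ln(1-D_j)\Big].$$
Sum over $j$. For fixed $\mathbf b$, the best powers are $p_{n,j}=P_nb_{n,j}/B_n$, taken as zero if $B_n=0$. The sum capacity is therefore the maximum of
$$\Psi(\mathbf b)=\sum_{n,j}b_{n,j}\ln(g_{n,j}P_n)-\sum_nB_n\ln B_n-\sum_j(1-D_j)\ln(1-D_j),$$
and the powers obtained from any $\mathbf b$ achieve a sum rate of at least $\Psi(\mathbf b)$.

The function $-\Psi$ is a sum of convex arc costs on the graph with arcs $o\to n\to j\to o$, of capacities $K$, $1$, and $1$. Rounding $\mathbf b$ down to multiples of $\delta$ changes $\Psi$ by at most $2^{O(L)}\sqrt\delta$. Lemma 4 completes the proof. ■

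## IV. Hardness of the Uplink and the Two-Antenna Downlink

An instance of $\mathrm{LP}(M,\ell)$ is a system $A\mathbf x=\mathbf b$ with integer entries of magnitude below $2^\ell$. The matrix has $M$ nonzero entries and no zero row or column, and $\ell\ge\log_2(2M)$. The task is to distinguish two cases:

- *Feasible:* the system has a solution in the unit cube.
- *Infeasible:* $\|A\mathbf x-\mathbf b\|_\infty\ge2^{-\ell}$ throughout the unit cube.

Slack variables, scaling, and bisection on the objective reduce the approximate solution of any bounded linear program to this form.

*Theorem 7:* Fix a rational $\alpha>0$. An instance of $\mathrm{LP}(M,\ell)$ can be transformed in time $M\ell^{O(1)}$ into either

1) an uplink with at most two users per tone, or
2) a two-antenna downlink with at most four users per tone,

with $m=O(M\ell)$ and $L=O(\ell)$, such that the optimal $\alpha$-fair utility, known within $2^{-L}$, decides the instance.

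Thus an algorithm with time $m^aL^{O(1)}$, $a\ge1$, for either channel solves $\mathrm{LP}(M,\ell)$ in time $M^a\ell^{O(1)}$. To prove the theorem, we need a version of the normal form of [20], [21] that tolerates errors.

*Lemma 8:* In time $M\ell^{O(1)}$, one can construct node classes $V_1,V_2,V_3$, a list of $O(M\ell)$ edges $e\in V_1\times V_2\times V_3$ covering all nodes, and integer demands $|c_v|\le2^{O(\ell)}$, with the following properties. The three classes have equal total demand, and the nodes of $V_1\cup V_2$ have degree two. In the feasible case, the system
$$\sum_{e\ni v}x_e=c_v\quad\text{for all }v\tag{7}$$
has a solution with $0\le x_e\le2^\ell$. In the infeasible case, every nonnegative vector violates some equation of (7) by at least $2^{-O(\ell)}$.

*Proof:* For each original variable $x_k$, introduce nonnegative variables $y_{k,0},\dots,y_{k,\ell-1},y_k'$, with equations $y_{k,0}+y_k'=1$ and $y_{k,i+1}=y_{k,i}+y_{k,i}$. Here $y_{k,i}$ represents $2^ix_k$. Expanding the coefficients in binary turns every equation into a signed sum of variables, with $O(M\ell)$ terms in all. In a solution, all variables are at most $Y=2^\ell$. Replace each term $-y$ by $\bar y-Y$, where $\bar y$ stands for $Y-y$, and move the constants to the right.

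For a variable $y$ that occurs in $t$ terms, form a cycle of $2t$ nodes, alternately in $V_1$ and $V_2$, each with demand $Y$. Label its edges alternately $y$ and $\bar y$. Each equation becomes a node of $V_3$, whose demand is its right-hand side. For each of its terms, this node is added to a separate edge with that label. One more node of $V_3$ is added to all remaining edges, and its demand is chosen to equalize the class totals.

A solution of the original system clearly gives a solution of (7). Conversely, suppose that a nonnegative vector satisfies (7) within $\eta$. Along each cycle, equal labels have equal values and opposite labels have sum $Y$, within $O(t\eta)$. The signed equations then hold within $2^{O(\ell)}\eta$. The doubling chains amplify errors by at most $2^\ell$. Hence $x_k=\min\{y_{k,0},1\}$ satisfies $A\mathbf x=\mathbf b$ within $2^{O(\ell)}\eta$. ■

*Proof of Theorem 7:* We measure rates in nats, which changes the utility only by a known factor or additive term. Let $\theta=2^{-c\ell}$ for a large constant $c$. Until the last step, the constants in $O(\cdot)$ do not depend on $c$. We write $a\approx b$ for $|a-b|\le2^{O(\ell)}\theta^{3/2}$.

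*Step 1: Common construction.* There is one user for each node and one for each edge of Lemma 8. Each edge $e=(v_1,v_2,v_3)$ has its own set of tones, called its *gadget*, on which only $e,v_1,v_2,v_3$ have nonzero gains.

Fix a water level $w$. Every tone is of one of two kinds. On a *scalar* tone, all its users have the same noise level $z<w$; in model (3), their gain vector is $(z^{-1/2},0)$. On a *vector* tone, all gain vectors have unit length. A tone is *filled* if its sum rate is the largest that its powers allow and, in addition,

- its total power is $w-z$, for a scalar tone;
- $Z:=\sum_np_n\mathbf h_n\mathbf h_n^*=(w-1)I$, for a vector tone.

A filled tone maximizes its sum rate minus $1/w$ times its power. Call the shortfall from this maximum the *defect*. By strict concavity of the logarithm, a small defect $\eta$ puts the power, the sum rate, and the matrix $Z$ within $O(\sqrt\eta)$ of their filled values.

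Each type of gadget comes with constants $\beta_1,\beta_2,\beta_3$ and nonzero $s_1,s_2,s_3$, where $\beta_3=0$ and $s_1+s_2+s_3=0$. Define targets
$$T_v=\deg(v)\beta_i+s_i\theta c_v\quad(v\in V_i),\qquad T_e=(\text{rate of a filled gadget})-\sum_i\beta_i.$$
In both constructions the targets lie in $[-1,3]$.

Give each user $n$ a private scalar tone with noise level $w\exp(T_n-4)$. When filled, it carries rate $4-T_n$. Since the class totals are equal, all tones together carry $4N$ when filled. The budgets will add up to the total power of the filled tones. Consequently, every allocation satisfies
$$4N-\sum_nR_n=(\text{sum of defects})+\frac{\text{unused power}}w.\tag{8}$$

For some $\gamma>0$ depending only on $\alpha$, strict concavity gives
$$Nu_\alpha(4)-U(\mathbf R)\ge u_\alpha'(4)\Big(4N-\sum_nR_n\Big)+\gamma\sum_n\min\{(R_n-4)^2,1\}.\tag{9}$$
Call an allocation *good* if $U(\mathbf R)\ge Nu_\alpha(4)-\theta^3$. By (8) and (9), a good allocation has $R_n\approx4$, and its defects and unused power are $O(\theta^3)$. So the power, sum rate, and matrix $Z$ of every tone are $\approx$ their filled values. Each user $n$ therefore receives $\approx T_n$ from the gadgets.

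*Step 2: What the gadgets must do.* We shall verify two properties.

(a) If $\mathbf x$ is a solution of (7) as in Lemma 8, some allocation fills every tone and gives $v_i$ a rate within $2^{O(\ell)}\theta^2$ of $\beta_i+s_i\theta x_e$ on the gadget of $e$.

(b) In a good allocation, there are numbers $y_e\ge0$ such that $v_i$ has rate $\approx\beta_i+s_iy_e$ on the gadget of $e$.

In the feasible case, (a) gives $\sum_nR_n=4N$ and $|R_n-4|\le2^{O(\ell)}\theta^2$. Taylor expansion then gives
$$U^*\ge Nu_\alpha(4)-2^{O(\ell)}\theta^4.\tag{10}$$
If a good allocation exists, (b) shows that $x_e=y_e/\theta$ satisfies (7) within $2^{O(\ell)}\theta^{1/2}$. For large $c$, Lemma 8 excludes this in the infeasible case. There we obtain
$$U^*<Nu_\alpha(4)-\theta^3.\tag{11}$$

*Step 3: The uplink gadget.* Let $w=4$. The gadget has three scalar tones, and tone $i$ is shared by $e$ and $v_i$. Its noise level $z_i$ and the other constants are
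$$\mathbf z=(1,1,3),\quad\boldsymbol\pi=(0,1,0),\quad\boldsymbol\beta=(0,\ln2,0),\quad\mathbf s=(1,-2,1).$$
Note that $\beta_i=\ln(1+\pi_i/z_i)$, $z_i+\pi_i=i$, and $\sum_iis_i=0$.

The budget of user $n$ is the power of its filled private tone plus $\Pi_n$, where
$$\Pi_e=6,\qquad\Pi_v=\deg(v)\pi_i+is_i\theta c_v\quad(v\in V_i).$$
A filled gadget uses power 7, so the budgets have the required sum.

For (a), give $v_i$ power $\pi_i+is_i\theta x_e$ and decode it last. Let $e$ fill the three tones, which takes power exactly 6. All budgets are met with equality by (7). The rate of $v_i$ is $\beta_i+\ln(1+s_i\theta x_e)$, as required.

For (b), write the rate and power of $v_i$ on this gadget as $\beta_i+y_{e,i}$ and $\pi_i+q_{e,i}$. The single-user constraint in (2) and concavity give $q_{e,i}-iy_{e,i}\ge0$. A node $v\in V_i$ has rate $\approx T_v$ and power $\approx\Pi_v$ on the gadgets, so
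$$\sum_{e\ni v}(q_{e,i}-iy_{e,i})\approx0.$$
Hence $q_{e,i}\approx iy_{e,i}$ for every $e$ and $i$.

User $e$ has rate $\approx T_e$ and power $\approx6$ on three tones that are nearly filled. Therefore $\sum_iy_{e,i}\approx0$ and $\sum_iiy_{e,i}\approx\sum_iq_{e,i}\approx0$. These two relations give $y_{e,i}\approx s_iy_{e,1}$. Take $y_e=y_{e,1}$, which is nonnegative because $\beta_1=0$.

*Step 4: The two-antenna gadget.* Let $w=2$, and let $P$ be the total power of the filled tones. The gadget has a vector tone on which $v_1,v_2,v_3,e$ have the gain vectors
$$(1,0),\qquad(0,1),\qquad\tfrac1{\sqrt2}(1,1),\qquad\tfrac1{\sqrt2}(1,-1).$$
We index these users by $1,\dots,4$ on that tone. The gadget also has a scalar tone with noise level 1, shared by $v_3$ and $e$. When filled, the two tones carry $2\ln2$ and $\ln2$. Put
$$\boldsymbol\beta=(\ln2,\ln2,0),\qquad\mathbf s=(-\tfrac12,-1,\tfrac32),$$
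so that $T_e=\ln2$.

For (a), put $y=\theta x_e$ and use the powers $(1-y,1-y,y,y)$, for which $Z=I$. In the dual uplink (3), decode $v_2$ first and $v_1$ last. Then $r_1=\ln(2-y)$ and $r_2=\ln(2/(1+y))$. On the scalar tone, give $v_3$ the rate $r_4$ and give $e$ the rate $\ln2-r_4$. User $e$ receives exactly $\ln2$ in total, and $v_3$ receives $2\ln2-r_1-r_2=3y/2+O(y^2)$. This proves (a).

For (b), put $y_e=(p_3+p_4)/2\ge0$. The diagonal of $Z\approx I$ gives $p_1\approx p_2\approx1-y_e$. Define $a_e$ and $b_e$ by
$$r_1=\ln(2-y_e)-a_e,\qquad r_2=\ln\frac2{1+y_e}+b_e.$$
The bound (3) for $\{1\}$ is $\approx\ln(2-y_e)$. The bound for $\{1,3,4\}$ is $\approx\ln(2(1+y_e))$, and the sum rate is $\approx2\ln2$. Hence $a_e,b_e\ge-2^{O(\ell)}\theta^{3/2}$. Moreover,
$$\ln2-2r_1+r_2=-2\ln\Big(1-\frac{y_e}2\Big)-\ln(1+y_e)+2a_e+b_e\ge\frac{y_e^2}4+2a_e+b_e.\tag{12}$$

Sum (12) over all edges. The users in $V_1$ and $V_2$ nearly meet their targets, and these classes have equal total demand. So the sum of the left-hand sides is $\approx0$. It follows that $y_e^2\approx0$, $a_e\approx0$, and $b_e\approx0$ for every $e$.

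Thus $r_1\approx\ln2-y_e/2$ and $r_2\approx\ln2-y_e$. The gadget carries $\approx3\ln2$, of which $e$ receives $\approx\ln2$. This leaves $\approx3y_e/2$ for $v_3$, and proves (b).

*Step 5: Rounding.* For large $c$, the thresholds in (10) and (11) differ by at least $\theta^3/2$. Round the channel data to multiples of $2^{-L}$. This moves the capacity region by at most $2^{O(\ell)-L}$ in Hausdorff distance. By (8) and (9), every vector in either region with utility near or above the thresholds is close to $(4,\dots,4)$, where $U$ has bounded partial derivatives. A sufficiently large $L=O(\ell)$ therefore preserves a gap of $\theta^3/4>2^{1-L}$. The channel has $O(M\ell)$ gains and budgets, each computable in time $\ell^{O(1)}$. ■

## V. Conclusion

Channels that fit the same layered framework can differ greatly in computational structure. In the single-antenna downlink, rate is conserved along a network and power is its cost. Fair allocation and integer bit loading then take almost-linear time, whereas layering needs a number of calls proportional to the number of users in the worst case. Individual power budgets, or a second antenna, can tie three rates together in fixed proportions, and this suffices to express any bounded linear program.

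The hardness theorem concerns high accuracy. It does not exclude near-linear algorithms with polynomial dependence on the inverse error. The downlink with a separate power limit on each tone is not covered by either theorem.

## Appendix

Two known results are used in Section III.

*Theorem 9 (Minimum-Cost Flow [15]; Randomized Version in [14]):* Consider a directed graph with $E$ arcs, integer demands and capacities of magnitude at most $F$, and integer costs of magnitude at most $C$, where $F,C\ge2$. An exact integer minimum-cost flow can be computed deterministically in time $E^{1+o(1)}\log F\log C$.

*Theorem 10 (Accelerated Gradient Step [24]):* Let $U$ be concave with an $H$-Lipschitz gradient on a compact convex set $\mathcal C$, and let $\mathbf x^*$ be a maximizer. For $\mathbf x,\mathbf v\in\mathcal C$ and $0<t\le1$, let $\mathbf v'$ maximize
$$\nabla U\big((1-t)\mathbf x+t\mathbf v\big)\cdot\mathbf R-\frac{tH}2\|\mathbf R-\mathbf v\|^2$$
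over $\mathbf R\in\mathcal C$, and put $\mathbf x'=(1-t)\mathbf x+t\mathbf v'$. Then
$$U^*-U(\mathbf x')\le(1-t)\big(U^*-U(\mathbf x)\big)+\frac{Ht^2}2\big(\|\mathbf v-\mathbf x^*\|^2-\|\mathbf v'-\mathbf x^*\|^2\big).\tag{13}$$

## References

[1] D. Tse, "Optimal power allocation over parallel Gaussian broadcast channels," in *Proc. IEEE ISIT*, 1997.

[2] C. Y. Ng, K. W. Shum, C. W. Sung, and T. M. Lok, "A layered decomposition framework for resource allocation in multiuser communications," *IEEE Trans. Veh. Technol.*, vol. 60, no. 2, 2011.

[3] D. Tse and S. Hanly, "Multiaccess fading channels—Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, vol. 44, no. 7, 1998.

[4] J. Brehmer and W. Utschick, "A decomposition of the downlink utility maximization problem," in *Proc. CISS*, 2007.

[5] G. Wunder and T. Michel, "Optimal resource allocation for parallel Gaussian broadcast channels: Minimum rate constraints and sum power minimization," *IEEE Trans. Inf. Theory*, vol. 53, no. 12, 2007.

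[6] K. Seong, D. D. Yu, Y. Kim, and J. M. Cioffi, "Optimal resource allocation via geometric programming for OFDM broadcast and multiple access channels," in *Proc. IEEE GLOBECOM*, 2006.

[7] M. Mohseni, R. Zhang, and J. M. Cioffi, "Optimized transmission for fading multiple-access and broadcast channels with multiple antennas," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 8, 2006.

[8] K. W. Shum and C. W. Sung, "On the fairness of rate allocation in Gaussian multiple access channel and broadcast channel," arXiv:cs/0611015, 2006.

[9] H. Jiang, Y. T. Lee, Z. Song, and S. C.-W. Wong, "An improved cutting plane method for convex optimization, convex-concave games, and its applications," in *Proc. ACM STOC*, 2020.

[10] Y.-F. Liu and Y.-H. Dai, "On the complexity of joint subcarrier and power allocation for multi-user OFDMA systems," *IEEE Trans. Signal Process.*, vol. 62, no. 3, 2014.

[11] N. Jindal, S. Vishwanath, and A. Goldsmith, "On the duality of Gaussian multiple-access and broadcast channels," *IEEE Trans. Inf. Theory*, vol. 50, no. 5, 2004.

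[12] W. Yu, W. Rhee, S. Boyd, and J. M. Cioffi, "Iterative water-filling for Gaussian vector multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 50, no. 1, 2004.

[13] W. A. Horn, "Minimizing average flow time with parallel machines," *Oper. Res.*, vol. 21, no. 3, 1973.

[14] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," in *Proc. IEEE FOCS*, 2022.

[15] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, "A deterministic almost-linear time algorithm for minimum-cost flow," in *Proc. IEEE FOCS*, 2023.

[16] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *J. ACM*, vol. 37, no. 4, 1990.

[17] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu, "Decomposable submodular function minimization via maximum flow," in *Proc. ICML*, 2021.

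[18] V. I. Shmyrev, "An algorithm for finding equilibrium in the linear exchange model with fixed budgets," *J. Appl. Ind. Math.*, vol. 3, no. 4, 2009.

[19] M. Ding, R. Kyng, and P. Zhang, "Two-commodity flow is equivalent to linear programming under nearly-linear time reductions," in *Proc. ICALP*, 2022.

[20] J. A. De Loera and S. Onn, "All linear and integer programs are slim 3-way transportation programs," *SIAM J. Optim.*, vol. 17, no. 3, 2006.

[21] D. Průša and T. Werner, "Solving LP relaxations of some NP-hard problems is as hard as solving any linear program," *SIAM J. Optim.*, vol. 29, no. 3, 2019.

[22] S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, 2003.

[23] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 9, 2006.

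[24] P. Tseng, "Approximation accuracy, gradient methods, and error bound for structured convex optimization," *Math. Program.*, vol. 125, no. 2, 2010.
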